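\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\wh}{\widehat{p}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{The Price of Explainability for $k$-Medians: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explainable clustering assigns points to clusters by a decision tree
that tests one coordinate at a time. Gupta, Pittu, Svensson and Yuan
(FOCS 2023) proved that the Random Thresholds algorithm makes any
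$k$-medians clustering explainable while multiplying its cost by at most
$1+H_{k-1}$ in expectation, and that this factor is exact for the
algorithm.

We give a short, self-contained proof of their theorem. We bound the
relative increase in a point's expected cost by the expected maximum of
at most $k-1$ exponential random variables of mean one. These variables
are built from shared clocks. Giving each variable its own clocks can only
increase the expected maximum, and for independent variables it is a
harmonic number.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In an optimal $k$-medians clustering, the reason a point belongs to its
cluster may involve all of its coordinates. Dasgupta et al.~\cite{DFMR20}
proposed to use clusterings with simpler descriptions. They call a
clustering \emph{explainable} if its clusters are the $k$ leaves of a
decision tree in which every test compares one coordinate with a
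threshold. The \emph{price of explainability} is the largest factor by
which this requirement can raise the optimal cost. For $k$-medians in
$\ell_1$, they placed it between $\Omega(\ln k)$ and $O(k)$.

Three groups~\cite{GJPS21,MS21,EMN22} then suggested starting from the
centers of a reference clustering and drawing uniformly random cuts until
every center has its own leaf. This is the \emph{Random Thresholds}
algorithm. Their work brought the upper bound down to
$O(\ln k\ln\ln k)$, and Gamlath et al.~\cite{GJPS21} conjectured that the
algorithm's true ratio is $1+H_{k-1}$, where $H_n=\sum_{j=1}^n 1/j$. Gupta,
Pittu, Svensson and Yuan proved the conjecture.

\begin{theorem}[Upper Bound for $k$-medians {\cite[Theorem~1]{GPSY23}}]
\label{thm:main}
For every reference $k$-medians clustering, the explainable clustering
built by the Random Thresholds algorithm has expected cost at most
$1+H_{k-1}$ times the reference cost. Hence $1+H_{k-1}$ is an upper bound
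on the price of explainability for $k$-medians.
\end{theorem}

Our contribution is a new proof of Theorem~\ref{thm:main}, for the same
algorithm and with the same constant. It uses only textbook properties of
exponential random variables and Poisson processes.

\subsection{Outline and Technical Overview}
\label{sec:overview}

\paragraph{The earlier proofs.}
To our knowledge, the only previous proof of the exact bound is the one in
\cite[\S5]{GPSY23}. It differentiates the expected cost with respect to the
weights of the cuts and bounds the derivative by a recursively defined
``pseudo-derivative''. A series of inductions and a case analysis then
reduce the problem to equidistant centers. Two easier analyses give weaker
bounds. An exponential clocks argument in \cite[\S2]{GPSY23} gives
$\ln(k-1)+2\sqrt{1+\ln(k-1)}+2$, and Makarychev and Shan~\cite{MS23} obtain
$2\ln k+2$.

\paragraph{The exact bound via a maximum of exponentials.}
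Our proof is closest to \cite[\S2]{GPSY23}, from which we take the
following plan. Fix a data point, group the cuts by the set of centers they
separate from it, and give each group an exponential clock. Then take a
union bound over the group that cuts off the point's reference center, and
use the fact that its clock plays no part in the contest among the centers
it spares. The quantities $\ell_p$ and $\tau_p$ below also come from there.

That argument goes on to estimate each center's contribution separately, by
a quantile computation, and adds up the estimates with an entropy bound.
We observe instead that the whole sum is at most the \emph{maximum} of the
variables $\ell_p\tau_p$. Each is exponential with mean one, and they
depend on each other only through shared clocks. Independence is the worst
case for such variables, because a product of probabilities is at most
their minimum. This gives $H_{k-1}$ directly.

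\paragraph{Two smaller changes.}
We charge a center only for the cuts it does not share with the reference
center. This removes the split into near and far centers in
\cite[\S2]{GPSY23}, and the square-root term that comes with it. We also
describe the final center by pairwise comparisons, which replaces the
inductive monotonicity lemma \cite[Lemma~8]{GPSY23}.

\paragraph{Outline.}
The whole proof of Theorem~\ref{thm:main} is in \S\ref{sec:proof}. In
\S\ref{sec:tight} we recall the example showing that the constant is exact
for this algorithm.

\subsection{Further Related Work}
\label{sec:related}

Gupta et al.~\cite{GPSY23} also prove a lower bound of $(1-o(1))\ln k$ on
the price of explainability for $k$-medians, an upper bound of
$O(k\ln\ln k)$ for $k$-means, and hardness of approximation. Those results
have separate proofs, which we do not revisit. Bounds that depend on the
dimension appear in~\cite{LM21,EMN22}. Kulkarni~\cite{Kul26} derandomizes
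Theorem~\ref{thm:main} by dynamic programming, in polynomial time when $k$
or the dimension is fixed.

The comparison with independent variables is classical. Minima of shared
exponential clocks have the multivariate exponential distribution of
Marshall and Olkin~\cite{MO67}. Lemma~\ref{lem:shared} below follows from
Harris's inequality~\cite{Har60}, in the form given by Esary, Proschan and
Walkup~\cite{EPW67}. We prove it directly, by the standard device of
replacing a shared variable with independent copies. What is new here is
the reduction of Theorem~\ref{thm:main} to this lemma.

\subsection{Preliminaries and Notation}
\label{sec:prelim}

A \emph{reference clustering} of a finite set $\cX\subseteq\RR^d$ consists
of a set $\cU\subseteq\RR^d$ of $k$ distinct centers and a map
$\pi:\cX\to\cU$. Its cost is $\cost(\pi)=\sum_{x\in\cX}\|x-\pi(x)\|_1$. We
take $H_0=0$.

\emph{Cuts and Trees.} The \emph{cut} $(i,\theta)$ has two sides,
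$\{y:y_i\le\theta\}$ and $\{y:y_i>\theta\}$. It \emph{separates} two points
if they lie on different sides. A \emph{threshold tree} $\cT$ divides
$\RR^d$ recursively by cuts, and we identify each leaf with its region. If
every leaf contains exactly one center, we write $\pi_\cT(x)$ for the center
in the leaf of $x$. The resulting explainable clustering has cost
$\cost(\pi_\cT)$, or less if its centers are chosen afresh.

\emph{Exponential Clocks.} A \emph{clock} of rate $z>0$ is a random
variable $X$ with $\Pr[X>t]=e^{-zt}$ for $t\ge0$. We use three standard
facts.
\begin{enumerate}
\item[(F1)] The minimum of independent clocks is a clock whose rate is the
  sum of their rates.
\item[(F2)] The maximum of $n$ independent clocks of rate $1$ has mean
  $H_n$. (By memorylessness, when $j$ clocks have yet to ring, the expected
  wait for the next is $1/j$.)
\item[(F3)] If the arrivals of a Poisson process of rate $\lambda$ receive
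  independent labels from a finite set, with label $S$ having probability
  $z_S/\lambda$, then the arrivals with the different labels form
  independent Poisson processes of rates $z_S$.
\end{enumerate}

\section{Explainable $k$-medians via Shared Clocks}
\label{sec:proof}

\subsection{The Algorithm and a Single Data Point}
\label{sec:algorithm}

Choose $a<b$ with $\cX\cup\cU\subseteq[a,b]^d$. The Random Thresholds
algorithm begins with the single leaf $\RR^d$ and draws independent uniform
cuts from $[d]\times[a,b]$. Each cut splits every current leaf that has
centers on both of its sides. Since the centers are distinct, almost surely
every leaf eventually contains exactly one center, and the tree $\cT$ at
that moment is the output. Further cuts would change nothing, so we imagine
that cuts are drawn forever.

We prove the following guarantee for each data point.

\begin{theorem}[Single Point Bound]
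\label{thm:point}
For every $x\in\cX$ and every $c\in\cU$,
\[
  \EE\,\|x-\pi_\cT(x)\|_1\le(1+H_{k-1})\,\|x-c\|_1 .
\]
\end{theorem}

Taking $c=\pi(x)$ and summing over $x$ gives
$\EE[\cost(\pi_\cT)]\le(1+H_{k-1})\cost(\pi)$, the first assertion of
Theorem~\ref{thm:main}. For the second, let the reference clustering be
optimal and take a tree whose cost is at most the expectation. From now on
we fix $x$ and $c$, and call $\wh:=\pi_\cT(x)$ the \emph{winner}.

\subsection{The Clocks and the Winner}
\label{sec:clocks}

The \emph{type} of a cut is the set of centers that it separates from $x$.
For $S\subseteq\cU$, let $z_S$ be the total length of the set of cuts of
type $S$ in $[d]\times[a,b]$. Almost surely only types with $z_S>0$ are
drawn, and we reserve the word ``type'' for these. In dimension $i$, the
thresholds that separate $x$ from a center $p$ form an interval of length
$|x_i-p_i|$. Therefore
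\begin{equation}
\label{eq:dist}
  \|x-p\|_1=\sum_{S\ni p}z_S .
\end{equation}

Let the cuts arrive at the times of an independent Poisson process of rate
$d(b-a)$, and let $X_S$ be the arrival time of the first cut of type $S$.
By (F3), the $X_S$ are independent clocks of rates $z_S$. Almost surely
they are finite and distinct. Note that a cut separates two centers if and
only if its type contains exactly one of them.

\begin{defn}[Pairwise Comparison]
For distinct centers $p$ and $q$, consider the types that contain exactly
one of them. We say that $p$ \emph{beats} $q$ if the type with the smallest
clock among these contains $q$.
\end{defn}

In particular, two centers cannot beat each other.

\begin{lemma}[The Winner]
\label{lem:winner}
The winner $\wh$ beats every other center.
\end{lemma}

\begin{proof}
Let $q\ne\wh$ be a center, and consider the first cut that separates $q$
from $\wh$. When it arrives the two centers still share a leaf, so it splits
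that leaf. The point $x$ shares a leaf with $\wh$ at the end, and hence at
all times. So $x$ is on the same side of this cut as $\wh$, and the type of
the cut contains $q$.
\end{proof}

We need one more lemma, which concerns only clocks. Its proof is in
\S\ref{sec:shared}.

\begin{lemma}[Shared Clocks]
\label{lem:shared}
Let $(X_S)$ be a finite family of independent clocks with rates $(z_S)$,
and let $\cF_1,\dots,\cF_n$ be nonempty sets of indices. Put
$\ell_i=\sum_{S\in\cF_i}z_S$ and $\tau_i=\min_{S\in\cF_i}X_S$. Then
\[
  \EE\Big[\max_{i\in[n]}\ell_i\tau_i\Big]\le H_n .
\]
\end{lemma}

\subsection{Bounding the Cost of the Winner}
\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
For each center $p$, let $\cF_p$ be the set of types that contain $p$ but
not $c$, and let $\ell_p=\sum_{S\in\cF_p}z_S$. By~\eqref{eq:dist} we have
$\|x-p\|_1\le\|x-c\|_1+\ell_p$, so it suffices to show that
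\begin{equation}
\label{eq:goal}
  \EE[\ell_{\wh}]\le H_{k-1}\,\|x-c\|_1 .
\end{equation}
Let $P=\{p\in\cU:\ell_p>0\}$. If $P$ is empty, then \eqref{eq:goal} is
trivial. Otherwise $1\le|P|\le k-1$, since $c\notin P$. For $p\in P$, let
$\tau_p=\min_{S\in\cF_p}X_S$. For each type $T\ni c$ and each
$p\in P\setminus T$, define the event
\[
  A_{T,p}=\{\,p\text{ beats every other center in }P\setminus T\,\}.
\]

Suppose that $p\in P$ is the winner. By Lemma~\ref{lem:winner} it beats
$c$, so some type $T$ with $c\in T$ and $p\notin T$ has $X_T<\tau_p$. By the
same lemma, $A_{T,p}$ occurs. A union bound gives
\begin{equation}
\label{eq:union}
  \EE[\ell_{\wh}]=\sum_{p\in P}\ell_p\Pr[\wh=p]
  \le\sum_{T\ni c}\ \sum_{p\in P\setminus T}
     \ell_p\,\Pr[\,X_T<\tau_p\text{ and }A_{T,p}\,].
\end{equation}

Both $\tau_p$ and $A_{T,p}$ are determined by the clocks other than $X_T$.
Indeed, $T\notin\cF_p$, and $A_{T,p}$ compares only pairs of centers that
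both lie outside $T$. Conditioning on the other clocks and using
$1-e^{-u}\le u$, we get
\begin{equation}
\label{eq:condition}
  \Pr[\,X_T<\tau_p\text{ and }A_{T,p}\,]
  =\EE\big[(1-e^{-z_T\tau_p})\,\ones_{A_{T,p}}\big]
  \le z_T\,\EE\big[\tau_p\,\ones_{A_{T,p}}\big].
\end{equation}

For a fixed $T$, at most one of the events $A_{T,p}$ occurs, because two
centers cannot beat each other. Substituting \eqref{eq:condition} into
\eqref{eq:union} therefore yields
\[
  \EE[\ell_{\wh}]
  \le\sum_{T\ni c}z_T\,
     \EE\Big[\sum_{p\in P\setminus T}\ell_p\tau_p\,\ones_{A_{T,p}}\Big]
  \le\Big(\sum_{T\ni c}z_T\Big)\cdot\EE\Big[\max_{p\in P}\ell_p\tau_p\Big].
\]
The first factor equals $\|x-c\|_1$ by~\eqref{eq:dist}. The second is at
most $H_{|P|}\le H_{k-1}$ by Lemma~\ref{lem:shared}. This
proves~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shared}: Reducing to the Independent Case}
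\label{sec:shared}

\begin{proof}
Write $Y=\max_i\ell_i\tau_i$. If the sets $\cF_i$ are pairwise disjoint,
then by (F1) the variables $\ell_i\tau_i$ are independent clocks of rate
$1$, and $\EE[Y]=H_n$ by (F2).

Otherwise, take an index $R$ that lies in several of the sets, and give each
of these sets its own independent copy of $X_R$ in place of $X_R$. This
preserves every $\ell_i$ and reduces the number of shared clocks by one, so
repeating it leads to the disjoint case. Since
$\EE[Y]=\int_0^\infty\Pr[Y>t]\,dt$, it suffices to show that one such step
does not increase $\Pr[Y\le t]$, for any $t\ge0$.

The event $Y\le t$ says that, for every $i$, some clock of $\cF_i$ rings by
time $t/\ell_i$. Condition on all clocks other than $X_R$ and its copies,
and let $I$ be the set of those $i$ whose requirement these clocks do not
meet. If $I$ is empty, the conditional probability of $Y\le t$ is $1$ both
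before and after the step. If $R\notin\cF_i$ for some $i\in I$, it is $0$
both before and after. In the remaining case, it equals
\[
  \min_{i\in I}\Pr[X_R\le t/\ell_i]\quad\text{before the step,}
  \qquad\text{and}\qquad
  \prod_{i\in I}\Pr[X_R\le t/\ell_i]\quad\text{after it.}
\]
A product of numbers in $[0,1]$ is at most their minimum.
\end{proof}

This completes the proof of Theorem~\ref{thm:point}, and hence of
Theorem~\ref{thm:main}.

\section{A Matching Lower Bound for the Algorithm}
\label{sec:tight}

For completeness, we recall the example from \cite[\S5.1]{GPSY23}. In
$\RR^k$, take the centers $c=e_1$ and $Me_2,\dots,Me_k$, where $M>1$. Put
one data point $x$ at the origin and two on each center, so that each center
remains the median of its cluster wherever $x$ goes. Assigning every point to
its nearest center costs $1$.

The nonempty types for $x$ are the singletons. The clock of $\{c\}$ has
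rate $1$, and the other $k-1$ have rate $M$. By Lemma~\ref{lem:winner}, the
winner is the center whose clock rings last. While the clock of $\{c\}$ and
$j$ others have yet to ring, the next to ring is one of the others with
probability $jM/(jM+1)$. So for fixed $k$ and $M\to\infty$,
\[
  \Pr[\wh=c]=\prod_{j=1}^{k-1}\frac{jM}{jM+1}
  =1-\frac{H_{k-1}}{M}+O(M^{-2}).
\]
The expected cost is $1+(M-1)\Pr[\wh\ne c]$, which tends to $1+H_{k-1}$.
Thus no smaller factor holds for the Random Thresholds algorithm.

\end{document}
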